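# Optimal Robustness of Additive Scores in Nonparametric Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how inaccurate a mixture learned from unlabeled data may be before labeled data can no longer match its $K$ components to the classes. The estimators of Dan et al. (2018) solve this matching problem by maximizing a sum of per-sample scores, and their guarantees assume that a gap in the expected score is positive. We ask how much mismatch the *best* score can tolerate, and determine the answer up to a constant. Every mixture has a score, computable by linear programming, that tolerates a $1/(8\log K)$ fraction of the mismatch permitted by identifiability. For some mixtures no score tolerates more than a $2/\log_2K$ fraction, even when the distribution of the unlabeled data is known exactly. It follows that the best approximation factor of an M-estimator over $K$ densities is $\Theta(\log K)$ in total variation, whereas unrestricted estimators achieve $3$. The positive result rests on a geometric theorem: any $K$ points in any normed space admit a power diagram that returns an $O(\log K)$-approximate nearest neighbor.

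## 1 Introduction

A classical approach to semi-supervised learning (SSL) fits a mixture to the unlabeled data and then uses a few labels to name its components (Castelli and Cover, 1995). Dan et al. (2018) developed this approach for $K$ classes and nonparametric components. In their setting the learned mixture may reproduce the distribution of $X$ perfectly while its components differ from the true class conditionals.

They estimate the assignment $\pi$ of classes to components by maximum likelihood (MLE) or by majority vote (MV). Both lead to estimators of the form

$$
\widehat\pi_s\in\arg\max_{\pi}\sum_{i=1}^n s_{\pi(Y_i)}(X_i), \tag{1}
$$

where $s_b$ is the logarithm of the $b$th weighted density in the first case and the indicator of the $b$th decision region in the second. Their recovery theorems assume that the correct assignment wins in expectation, and they leave bounds on the likelihood gap to future work. Since any other *score* $s=(s_1,\dots,s_K)$ could be used in (1), three questions arise.

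- (a) *Does every mixture have a robust score?* Both of the scores above can fail under an arbitrarily small mismatch.
- (b) *Can a score be as robust as identifiability allows?* For $K=2$ it can, by the Scheffé test (Devroye and Lugosi, 2001). For $K>2$ each pair of components has its own test, and (1) requires all these tests to be differences of the same $K$ functions.
- (c) *Does the difficulty disappear for well-separated components?* This is the regime in which one hopes to use about $K\log K$ labels.

The fragility of the MLE is well known. The general remedies are minimum distance estimation (Yatracos, 1985), T-estimation (Birgé, 2006) and $\rho$-estimation (Baraud et al., 2017), none of which maximizes a sum over the samples. For selection among $K$ densities, the optimal approximation factor in total variation is $3$ (Bousquet et al., 2019). Birgé and Massart (1993) showed that particular minimum contrast estimators can be suboptimal, but we know of no earlier lower bound that covers every contrast on a finite family.

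The best positive result we know for additive scores is the smoothed likelihood of Gopi et al. (2020, Lemmas 4.1 and 4.2). For densities at pairwise distance at least $\gamma$, it tolerates perturbations of order $\gamma^2/\log K$. Identifiability permits order $\gamma$.

**Contributions.** We construct a score that tolerates perturbations of order $\gamma/\log K$, and prove that this is optimal in the worst case. Thus the answer to (a) is yes, and the answer to (b) is no, by a factor of $\Theta(\log K)$. We also answer (c) in the negative: even at constant separation, the tolerance of every score can vanish as $K$ grows. Finally, we give finite-sample guarantees and a polynomial-size linear program for the score.

## 2 SSL under misspecification

We follow the framework of Dan et al. (2018). Densities are taken with respect to a fixed measure on a space $\mathcal X$, we write $\langle s,f\rangle=\int sf$, and $\log$ is the natural logarithm. Our counterexamples live on finite sets. Replacing points by unit intervals turns them into examples on $\mathbb R$.

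**Mixtures and mismatch.** The learned mixture $\Lambda$ has $K\ge2$ distinct densities $f_b$ with weights $\lambda_b>0$. Put $p_b=\lambda_bf_b$ and $m(\Lambda)=\sum_bp_b$. The true mixture $\Lambda^*$ is described in the same way by $p_k^*=\lambda_k^*f_k^*$, and the labeled samples $(X_i,Y_i)$ are i.i.d. with joint density $p^*_y(x)$. We number the classes so that the correct assignment $\pi^*$ is the identity; the estimators do not use this numbering. The *mismatch* and the *separation* are

$$
\varepsilon(\Lambda,\Lambda^*)=\frac12\sum_k\|p_k-p_k^*\|_1,
\qquad
\sigma(\Lambda)=\frac12\min_{b\ne c}\|p_b-p_c\|_1 .
$$

If all weights equal $1/K$, then $\sigma=\gamma/K$, where $\gamma=\min_{b\neq c}d_{\rm TV}(f_b,f_c)$.

**Scores, gaps, and tolerance.** A score is a tuple of bounded measurable functions $s_1,\dots,s_K$, which may depend arbitrarily on $\Lambda$. Its *gap* is

$$
\Delta_s(\Lambda^*)=\min_{\pi\ne\pi^*}\sum_k\langle s_k-s_{\pi(k)},p_k^*\rangle .
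$$

If $\Delta_s>0$, then $\widehat\pi_s$ is consistent. If $\Delta_s\le0$, the central limit theorem shows that the probability that $\pi^*$ is the unique maximizer in (1) has limit superior at most $1/2$. We therefore define the *tolerance* of $s$ by

$$
\rho(s;\Lambda)=\inf\{\varepsilon(\Lambda,\Lambda^*):\Delta_s(\Lambda^*)\le0\}.
$$

**Identifiability.** Any other numbering of the components has mismatch at least $2\sigma-\varepsilon$, so $\pi^*$ is the unique best assignment when $\varepsilon<\sigma$. With equal weights, Birkhoff's theorem then shows that $\varepsilon$ is exactly the Wasserstein distance $W_1(\Lambda,\Lambda^*)$ used by Dan et al.

At $\varepsilon=\sigma$, the two closest components $p_b,p_c$ can both be replaced by $(p_b+p_c)/2$, and no method can tell them apart. Hence $\rho\le\sigma$. The quantity of interest is the ratio $\rho/\sigma$.

## 3 Three estimators

The following estimators mark the two ends of the range of robustness.

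**Maximum likelihood.** This is (1) with $s_b=\log p_b$. Its gap is the quantity $\Delta_{\rm MLE}$ of Dan et al.

**Majority vote.** Let $s_b$ be the indicator of $\mathcal D_b=\{x:p_b(x)>p_c(x)\ \forall c\ne b\}$. Whenever MV returns a permutation, that permutation is $\widehat\pi_s$.

**Minimum distance.** Record all the pairwise Scheffé tests in the vector

$$
\tau(x)=\big(\operatorname{sign}(p_b(x)-p_c(x))\big)_{b<c},
$$

and put $\mathcal Tp=\int\tau p$. Define $z_b=\mathcal Tp_b$ and $\widehat z_k=\frac1n\sum_i1(Y_i=k)\tau(X_i)$. Then

$$
\|\mathcal Tp\|_\infty\le\|p\|_1,\qquad \|z_b-z_c\|_\infty=\|p_b-p_c\|_1. \tag{2}
$$

Following Yatracos (1985), let $\widehat\pi_{\rm MD}$ minimize $\sum_k\|\widehat z_k-z_{\pi(k)}\|_\infty$. This is a bipartite matching problem, but its edge weights are not sums over the samples.

**Proposition 3.1.**

- (a) *The tolerance of the MLE can be arbitrarily small with $K=2$ and $\sigma\ge3/16$.*
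- (b) *The tolerance of the indicator score can be zero with $K=4$.*
- (c) *The estimator $\widehat\pi_{\rm MD}$ is consistent whenever $\varepsilon<\sigma$.*

These facts are elementary. Part (c) shows that any loss of robustness in (1) comes from additivity over the samples.

## 4 Statistical results

We first show that a good score always exists, and then that it cannot be improved by more than a constant factor in the worst case. Throughout, $L$ denotes any number greater than $8\log K$.

### 4.1 A robust score

**Theorem 4.1.** *For every $\Lambda$ there is a score of the form $s_b(x)=\langle w_b,\tau(x)\rangle$ such that $\Delta_s(\Lambda^*)>0$ whenever*

$$
\|p_k^*-p_k\|_1\le\frac1L\min_{c\ne k}\|p_k-p_c\|_1\qquad\text{for every }k.
$$

*In particular, $\rho(s;\Lambda)\ge\sigma(\Lambda)/L$.*

The score is a weighted vote over pairwise decision regions. It requires no assumption on the weights, tails or overlap of the components, and all classes may be perturbed at once. The theorem follows from a statement about normed spaces.

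**Theorem 4.2.** *Let $z_1,\dots,z_K$ be distinct points in a finite-dimensional normed space $E$. There are affine functions $\varphi_1,\dots,\varphi_K:E\to\mathbb R$ such that, for all $b\ne c$,*

$$
\|z-z_b\|\le\frac{\|z_b-z_c\|}{L}\quad\Longrightarrow\quad\varphi_b(z)>\varphi_c(z). \tag{3}
$$

*Consequently, for every $z\in E$, every maximizer $c$ of $\varphi_c(z)$ satisfies $\|z-z_c\|\le(L+1)\min_b\|z-z_b\|$.*

A partition according to the largest of $K$ affine functions is called a power diagram (Aurenhammer, 1987). Euclidean Voronoi diagrams are of this type, while Voronoi cells of other norms need not be convex. The bound in Theorem 4.2 does not depend on the dimension or on the ratio of the largest to the smallest distance.

The proof turns a failure of (3) into a flow on a directed graph. Ruling out that flow is a directed analogue of the localization of electrical flows. Schild et al. (2018) proved localization for undirected graphs with a bound of $O(\log^2K)$, and Gurel-Gurevich et al. (2026) improved this to $O(\log K)$. We credit the heat kernel and entropy approach used below to the latter work. Our chain is not reversible, so we give the full argument.

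### 4.2 Limits of scores

In the next two results, the bad true mixture has the same weights as $\Lambda$ and satisfies $m(\Lambda^*)=m(\Lambda)$. Unlabeled data therefore cannot reveal the mismatch.

**Theorem 4.3.** *For every $K\ge2$ there is a mixture $\Lambda$ with equal weights such that every score has $\rho(s;\Lambda)\le2\sigma(\Lambda)/\log_2K$. Hence*

$$
\frac1{8\log K}\ \le\ \inf_\Lambda\,\sup_s\frac{\rho(s;\Lambda)}{\sigma(\Lambda)}\ \le\ \frac2{\log_2K}.
$$

When $K$ is a power of two, all likelihood ratios in this example are at most $3$. The obstruction is thus different from the unbounded log-likelihood that breaks the MLE. The components are close together, however. The next result uses components that are far apart.

**Theorem 4.4.** *There is a universal constant $C$ such that, for all large $K$, some mixture $\Lambda$ with equal weights and $\gamma\ge3/8$ satisfies*

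$$
\rho(s;\Lambda)\le C\sqrt{\frac{\log\log K}{\log K}}\;\sigma(\Lambda)\qquad\text{for every score }s.
$$

The construction indexes the components by the dual of a product-matrix regenerating code (Rashmi et al., 2011). We prove the properties of the code that we need.

### 4.3 Sample complexity

**Corollary 4.5.** *Let $s$ be the score of Theorem 4.1, and let $\lambda_{\max}=\max_b\lambda_b$. If $\|p_k^*-p_k\|_1\le\sigma/L$ for every $k$, then*

$$
\mathbb P(\widehat\pi_s=\pi^*)\ge1-K^3\exp\Big(-\frac{n\sigma^2}{3L^2\lambda_{\max}}\Big).
$$

With equal weights, suppose that each $f_k^*$ is within total variation distance $\gamma/(2L)$ of $f_k$. Then

$$
n\ge3L^2K\gamma^{-2}\log(K^3/\delta)
$$

labels suffice for recovery with probability $1-\delta$. The assumption of a positive gap has been replaced by an explicit bound on the misspecification.

### 4.4 Hypothesis selection

The same arguments apply to a single unknown density $f^*$ and distinct candidates $f_1,\dots,f_K$. An M-estimator selects a maximizer of $\sum_is_b(X_i)$ over $b$. Say that $s$ has *factor* $A$ if, for every $f^*$, every maximizer $c$ of $\langle s_c,f^*\rangle$ satisfies

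$$
d_{\rm TV}(f^*,f_c)\le A\min_bd_{\rm TV}(f^*,f_b).
$$

Let $A_K$ be the infimum of the attainable factors, in the worst case over families of size $K$.

**Corollary 4.6.** *We have $\lfloor\log_2K\rfloor\le A_K\le8\log K+1$. Moreover, every family has an M-estimator $\widehat c$ such that, with probability at least $1-\delta$,*

$$
d_{\rm TV}(f^*,f_{\widehat c})\le(L+1)\min_bd_{\rm TV}(f^*,f_b)+L\sqrt{\frac{\log(K^2/\delta)}{2n}}.
$$

No replacement for the log-likelihood can therefore give the constant-factor guarantee of minimum distance estimation on all finite families. The lower bound also shows that Theorem 4.2 is sharp in order for $\ell_1$.

### 4.5 Discussion of conditions

Our results concern recovery of the assignment. If only misclassification matters, the indicator score already performs empirical risk minimization over permutations, and our lower bounds do not apply to that goal.

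Two questions remain open. At constant separation, we have located the worst-case value of $\sup_s\rho/\sigma$ only between the orders $1/\log K$ and $\sqrt{\log\log K/\log K}$. We also do not know whether the factor $L^2$ in Corollary 4.5 can be removed without reducing the tolerance.

## 5 Algorithms

The score is computed from $\Lambda$ before any labels are seen. Write $\varphi_b(z)=\langle w_b,z\rangle+a_b$. Minimize $\varphi_b-\varphi_c$ over the $\ell_\infty$ ball in (3) and rescale. Theorem 4.2 then says that the system

$$
\langle w_b-w_c,z_b\rangle+a_b-a_c\ \ge\ 1+\frac{\|z_b-z_c\|_\infty}{L}\,\|w_b-w_c\|_1,\qquad b\ne c,
$$

is feasible. After the $\ell_1$ norms are linearized, this is a linear program with $O(K^4)$ variables and constraints. Its input consists of the $O(K^3)$ integrals that form $z_1,\dots,z_K$, whatever the dimension of $\mathcal X$.

Given the labels, the Hungarian algorithm (Kuhn, 1955) finds $\widehat\pi_s$ from the edge weights $\sum_{i:Y_i=k}s_b(X_i)$. The proof of Corollary 4.5 shows that the greedy rule $k\mapsto\arg\max_b\varphi_b(\widehat z_k)$ has the same guarantee.

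## A Proofs

### A.1 Proof of Proposition 3.1

(a) Take equal weights and, for $0<a'<a\le1/16$,

$$
f_1=(\tfrac34-a-a',\ \tfrac14,\ a,\ a'),\qquad f_2=(\tfrac14,\ \tfrac34-a-a',\ a',\ a).
$$

Then $\gamma=\frac12-2a'\ge3/8$. Obtain $f_k^*$ by exchanging the last two entries of $f_k$. The mismatch is $a-a'$, and the likelihood gap is at most $\frac12\log3-(a-a')\log(a/a')$. For any $a$, this is negative when $a'$ is small enough.

(b) Take equal weights, $f_1\neq f_2$, $f_3=(2f_1+f_2)/3$ and $f_4=(f_1+2f_2)/3$. Then $\mathcal D_3=\mathcal D_4=\emptyset$, so the gap is nonpositive even at $\Lambda^*=\Lambda$.

(c) By (2) and the law of large numbers, $\sum_k\|\widehat z_k-z_k\|_\infty<2\sigma$ with probability tending to one. Every $\pi\ne\pi^*$ moves at least two indices, so on this event its objective exceeds $4\sigma-2\sigma=2\sigma$. ∎

### A.2 Proof of Theorem 4.2

Put $r_{bc}=\|z_b-z_c\|$. For $b\ne c$, let $B_{bc}$ be the closed ball with center $z_b$ and radius $r_{bc}/L$.

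*Step 1: duality.* Let $v_{bc}(z)\in(E\times\mathbb R)^K$ have $(z,1)$ in position $b$, $-(z,1)$ in position $c$, and zeros elsewhere. A linear functional on $(E\times\mathbb R)^K$ is the same as a tuple of affine functions on $E$, and its value at $v_{bc}(z)$ is $\varphi_b(z)-\varphi_c(z)$.

The sets $v_{bc}(B_{bc})$ are compact and convex. If the convex hull of their union omits the origin, strict separation gives (3). Suppose instead that it contains the origin. Then there are weights $\mu_{bc}\ge0$, not all zero, and vectors $e_{bc}$ with $\|e_{bc}\|\le r_{bc}/L$, such that $\sum_{b\neq c}\mu_{bc}v_{bc}(z_b+e_{bc})=0$. Setting $\mu_{bb}=0$, this says that

$$
\sum_c\mu_{bc}=\sum_c\mu_{cb}\quad\text{for every }b, \tag{4}
$$

$$
\sum_{b,c}\mu_{bc}(u_b-u_c)(z_b+e_{bc})=0\quad\text{for every }u\in\mathbb R^K. \tag{5}
$$

Both identities hold on each connected component of the graph of positive weights. Restrict all indices to one component that contains an edge. By (4), it is strongly connected. Rescale $\mu$ so that $\sum_{b,c}\mu_{bc}r_{bc}^2=1$.

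*Step 2: a Markov chain.* Define a positive probability vector by

$$
\nu_b=\frac12\sum_c(\mu_{bc}+\mu_{cb})r_{bc}^2 .
$$

Consider the continuous-time chain that jumps from $b$ to $c$ at rate $\mu_{bc}/\nu_b$. It is irreducible, and (4) makes $\nu$ stationary. Let $H_t(b,v)$ be its time-$t$ transition probability from $b$ to $v$, divided by $\nu_v$. Then $H_t\to1$ exponentially fast, and

$$
H_{2t}(b,i)=\sum_v\nu_vH_t(b,v)H_t(v,i). \tag{6}
$$

Put $y_i(t)=\sum_b\nu_bH_t(b,i)z_b$. Then $y_i(0)=z_i$, and the limit of $y_i(t)$ does not depend on $i$. The backward equation, followed by (5) with $u=H_t(\cdot,i)$, gives

$$
y_i'(t)=\sum_{b,c}\mu_{bc}\big[H_t(c,i)-H_t(b,i)\big]z_b
=\sum_{b,c}\mu_{bc}\big[H_t(b,i)-H_t(c,i)\big]e_{bc}.
$$

Integrate $y_i'-y_j'$, replace $t$ by $2t$, and apply (6):

$$
z_i-z_j=-2\int_0^\infty\sum_v\nu_v\big[H_t(v,i)-H_t(v,j)\big]\sum_{b,c}\mu_{bc}\big[H_t(b,v)-H_t(c,v)\big]e_{bc}\,dt. \tag{7}
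$$

*Step 3: the contradiction.* Define $G(u)=\sum_{b,c}\mu_{bc}r_{bc}|u_b-u_c|$. Take norms in (7), multiply by $\mu_{ij}r_{ij}$, and sum over $i,j$. This yields

$$
1\le\frac2L\sum_v\nu_v\int_0^\infty G\big(H_t(v,\cdot)\big)\,G\big(H_t(\cdot,v)\big)\,dt .
$$

By Cauchy–Schwarz and Lemma B.1, the integral is at most $4\log(1/\nu_v)$. Therefore

$$
1\le\frac8L\sum_v\nu_v\log\frac1{\nu_v}\le\frac{8\log K}{L}<1,
$$

a contradiction. This proves (3).

If $c$ maximizes $\varphi_c(z)$, then (3) implies

$$
\|z_b-z_c\|\le L\|z-z_b\|\quad\text{for every }b. \tag{8}
$$

The last assertion of the theorem follows by the triangle inequality. ∎

### A.3 Proof of Theorem 4.1 and Corollary 4.5

Apply Theorem 4.2 to the points $z_b=\mathcal Tp_b$ with the $\ell_\infty$ norm. Write $\varphi_b(z)=\langle w_b,z\rangle+a_b$ and set $s_b=\langle w_b,\tau\rangle$. Every permutation uses each offset $a_b$ once, so

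$$
\sum_k\langle s_k-s_{\pi(k)},p_k^*\rangle=\sum_k\big[\varphi_k(\mathcal Tp_k^*)-\varphi_{\pi(k)}(\mathcal Tp_k^*)\big].
$$

Under the hypothesis of Theorem 4.1, (2) and (3) make every term with $\pi(k)\ne k$ positive. Hence $\Delta_s>0$. The hypothesis holds when $\varepsilon\le\sigma/L$, since then $\|p_k^*-p_k\|_1\le2\sigma/L$. This proves the theorem.

For the corollary, put $t=\sigma/L\le\lambda_{\max}/5$. Each coordinate of $\widehat z_k$ is an average of i.i.d. variables in $[-1,1]$ with variance at most $\lambda_k^*\le\lambda_{\max}+t$. By Bernstein's inequality, it deviates from its mean by more than $t$ with probability at most

$$
2\exp\Big(-\frac{nt^2}{2\lambda_k^*+4t/3}\Big)\le2\exp\Big(-\frac{nt^2}{3\lambda_{\max}}\Big).
$$

There are $K\binom K2$ coordinates. If none deviates, then $\|\widehat z_k-z_k\|_\infty\le2\sigma/L$ for every $k$. By (3), $k$ is then the unique maximizer of $b\mapsto\varphi_b(\widehat z_k)$. The objective in (1) equals $n\sum_k\varphi_{\pi(k)}(\widehat z_k)$ up to an additive constant, so $\pi^*$ is its unique maximizer. ∎

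### A.4 Proof of Theorem 4.3

Let $d=\lfloor\log_2K\rfloor$. We construct $2^d$ densities on $[d]\times\{\pm1\}^d$, indexed by $b\in\{\pm1\}^d$. The remaining $K-2^d$ components are point masses at new points and are never perturbed. Define

$$
N_t(b;j,x)=\prod_{i\ne j}\frac{1+tb_ix_i}{2},\qquad
y_b(j,x)=b_jx_j\int_0^1N_t(b;j,x)\,dt,
$$

and put $f_b=\kappa(2+y_b)$ with $\kappa=1/(d2^{d+1})$. The function $y_b$ is odd in $x_j$ and bounded by $1$. Thus $f_b$ is a density with values in $[\kappa,3\kappa]$.

*Separation.* Let $b\ne c$, and consider the contribution of a fixed $j$ to $\|y_b-y_c\|_1$. As a function of $x_{-j}$, $N_t$ is a probability mass function under which $x_i$ has mean $tb_i$.

If $b_j\ne c_j$, then $y_b$ and $y_c$ have opposite signs, and the contribution is $4$. If $b_j=c_j$, choose $i$ with $b_i\ne c_i$. The contribution is at least

$$
\sum_xb_jx_jb_ix_i\,\big(y_b-y_c\big)(j,x)=2\int_0^12t\,dt=2.
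$$

It follows that

$$
\|f_b-f_c\|_1\ge(2d+2)\kappa. \tag{9}
$$

This also holds for pairs involving an added point mass. Hence $\sigma\ge(d+1)\kappa/K$.

*An identity.* Let $b^i$ be $b$ with coordinate $i$ flipped, and set

$$
e_{b,i}(j,x)=b_ix_i\,1(j=i,\ x_{-i}=b_{-i}).
$$

This function has sum zero and $\ell_1$ norm $2$, and $e_{b^i,i}=-e_{b,i}$. The product rule gives

$$
\sum_{i\ne j}\big[N_t(b;j,x)-N_t(b^i;j,x)\big]=2t\,\partial_tN_t(b;j,x).
$$

Adding the term $i=j$, we obtain

$$
\sum_i(y_b-y_{b^i})(j,x)=2b_jx_j\int_0^1\partial_t(tN_t)\,dt=2b_jx_jN_1(b;j,x)=2\sum_ie_{b,i}(j,x).
$$

*The bad mixture.* Choose $b$ and $i$ independently and uniformly, and put $c=b^i$ and $h=2\kappa e_{b,i}$. The identity shows that Lemma B.2 applies. For any score, it supplies $b$ and $i$ such that the densities

$$
f_b^*=f_b-\kappa e_{b,i},\qquad f_c^*=f_c+\kappa e_{b,i}
$$

satisfy

$$
\langle s_b-s_c,f_b^*-f_c^*\rangle\le0. \tag{10}
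$$

Leave all other components unchanged. The marginal is preserved, and (10), applied to the transposition of $b$ and $c$, gives $\Delta_s\le0$. The mismatch is

$$
\frac{2\kappa}{K}\le\frac{2\sigma}{d+1}\le\frac{2\sigma}{\log_2K}.
$$

The other inequality in the theorem follows from Theorem 4.1 as $L\downarrow8\log K$. ∎

### A.5 Proof of Theorem 4.4

Let $\ell$ be a positive multiple of $4$, and put $d=2\ell+1$ and $T=\ell/4$. Take $V=\mathbb F_q^\ell$, the vectors $\phi_j$, the code $\mathcal C$ and the maps $g^j$ from Lemma B.3.

Let $U$ be uniform on $V$. For each $i$, let $Q_i$ be the law of block $i$ of $g^J(U)$, where $J$ is independent and uniform on $[d]\setminus\{i\}$. Writing $*$ for convolution on $V$, define

$$
k_i=\frac1T\sum_{t=0}^{T-1}Q_i^{*t},\qquad f_b(i,x)=\frac1d\,k_i(x-b_i),\quad b\in\mathcal C.
$$

Each $f_b$ is a density on $[d]\times V$.

*Separation.* Write $\Phi(\xi)=\sum_j\xi_j\phi_j$, and let $|\xi|$ count nonzero entries. Each step of $Q_i$ is a multiple of $\phi_J$. Hence $k_i$ is the law of $\Phi(\xi)$ for a random $\xi$ satisfying

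$$
|\xi|<T,\qquad \mathbb P(\xi_l\ne0)\le\frac{T}{2\ell}=\frac18\quad\text{for every }l.
$$

Fix $v\ne0$. We claim that $d_{\rm TV}(k_i,k_i(\cdot-v))\ge3/4$. This is clear if the supports are disjoint. Otherwise $v=\Phi(\zeta)$ with $0<|\zeta|<2T$. Choose $l$ with $\zeta_l\neq0$, and let

$$
A=\{\Phi(\xi'):|\xi'|<T,\ \xi'_l=0\}.
$$

Then $k_i(A)\ge7/8$. If $v+\Phi(\xi)=\Phi(\xi')$ with $\xi'$ as in $A$, then $\zeta+\xi=\xi'$, because any $4T=\ell$ of the $\phi_j$ are independent. This forces $\xi_l\ne0$. The shifted law therefore gives $A$ mass at most $1/8$, which proves the claim.

Distinct codewords differ in more than $d/2$ blocks, so $d_{\rm TV}(f_b,f_c)\ge3/8$ for $b\ne c$.

*An identity.* Put

$$
R_i=2\ell\,(k_i-Q_i*k_i)+k_i-|V|^{-1}.
$$

This function has sum zero. Since $k_i-Q_i*k_i=(\delta_0-Q_i^{*T})/T$, we have $\|R_i\|_1\le18$.

Choose $b\in\mathcal C$, $j\in[d]$ and $U\in V$ independently and uniformly. Set $c=b+g^j(U)$ and

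$$
h(i,x)=\frac{1(i=j)}{d}\big[R_j(x-b_j)-R_j(x-c_j)\big].
$$

Since $g^j$ is linear, $(b,c,h)$ has the same law as $(c,b,-h)$. Given $b$ and $j=i$, the block $c_i$ is uniform on $V$. Given $b$ and $j\neq i$, the increment $c_i-b_i$ has law $Q_i$. Consequently,

$$
\mathbb E[f_b-f_c\mid b](i,x)=\frac{R_i(x-b_i)}{d^2}=\mathbb E[h\mid b](i,x).
$$

For any score, Lemma B.2 now supplies an outcome with $b\ne c$ and $\langle s_b-s_c,f_b-f_c-h\rangle\le0$. Fix this outcome. The positive and negative parts $h^\pm$ have the same mass $\eta$, and $\eta\le18/d\le9/\ell$.

*The bad mixture.* Set

$$
f_b^*=\frac{f_b+h^-}{1+\eta},\qquad f_c^*=\frac{f_c+h^+}{1+\eta}.
$$

These densities satisfy (10), so $\Delta_s\le0$ whatever the other components are. It remains to restore the marginal.

Each block of a uniform codeword is uniform on $V$. Therefore, pointwise,

$$
F:=\sum_{a\in\mathcal C\setminus\{b,c\}}f_a\ \ge\ \frac{|\mathcal C|}{dq^\ell}-2\ \ge\ 4\ \ge\ |h|.
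$$

For $a\in\mathcal C\setminus\{b,c\}$, put

$$
t_a=\frac{f_a|h|}{(1+\eta)F},\qquad f_a^*=f_a-t_a+\|t_a\|_1\frac{f_b+f_c}{2}.
$$

Each $f_a^*$ is a density. Together these changes add $(\eta(f_b+f_c)-|h|)/(1+\eta)$ to $\sum_af_a$, which cancels the changes to $f_b$ and $f_c$. The total variation changes sum to at most $\eta+\eta+2\eta\le36/\ell$.

Finally, given $K$, take the largest multiple $\ell$ of $4$ with $(2d\ell)^{d\ell}\le K$. Then $|\mathcal C|\le K$, and $\ell$ is of order $\sqrt{\log K/\log\log K}$. Add unperturbed point masses at new points to reach $K$ components. We obtain $\sigma\ge3/(8K)$ and $\rho\le36/(\ell K)\le96\sigma/\ell$. ∎

### A.6 Proof of Corollary 4.6

Form $\tau$ and $z_b$ with $f_b$ in place of $p_b$, and let $s_b(x)=\varphi_b(\tau(x))$. The population score is $\varphi_b(\mathcal Tf^*)$, and the average empirical score is $\varphi_b(\widehat z)$ with $\widehat z=\frac1n\sum_i\tau(X_i)$. By (2) and (8), a maximizer $c$ at any point $z$ satisfies

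$$
\|f_b-f_c\|_1\le L\big(\|f^*-f_b\|_1+\|z-\mathcal Tf^*\|_\infty\big)\quad\text{for every }b.
$$

Taking $z=\mathcal Tf^*$ gives factor $L+1$. For $z=\widehat z$, Hoeffding's inequality and a union bound give $\|\widehat z-\mathcal Tf^*\|_\infty\le\sqrt{2\log(K^2/\delta)/n}$ with probability at least $1-\delta$. This proves both upper bounds.

For the lower bound, use the family in Section A.4. By (10), either $\langle s_b-s_c,f_b^*\rangle\le0$ or $\langle s_c-s_b,f_c^*\rangle\le0$. The cases are symmetric, so assume the first and take $f^*=f_b^*$. Some $a\ne b$ then maximizes the population score. We have $\|f^*-f_b\|_1=2\kappa$, whereas (9) gives $\|f^*-f_a\|_1\ge2d\kappa$. The factor is therefore at least $d=\lfloor\log_2K\rfloor$. ∎

## B Additional lemmas

### B.1 Entropy along the heat flow

**Lemma B.1.** *In the notation of Section A.2, let $u(t)$ be either $H_t(\cdot,v)$ or $H_t(v,\cdot)$. Then*

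$$
\int_0^\infty G(u(t))^2\,dt\le4\log(1/\nu_v).
$$

*Proof.* In both cases $\sum_b\nu_bu_b=1$, $u(0)=1_v/\nu_v$, and $u(t)>0$ for $t>0$. In the first case, the backward equation reads $\nu_bu_b'=\sum_c\mu_{bc}(u_c-u_b)$. In the second, the forward equation and (4) give the same formula with $\mu$ transposed. Transposition preserves $\nu$, $G$ and (4), so it suffices to treat the first case.

Let $D(u)=\sum_{b,c}\mu_{bc}(\sqrt{u_b}-\sqrt{u_c})^2$. By Cauchy–Schwarz and the definition of $\nu$,

$$
G(u)^2\le D(u)\cdot2\sum_{b,c}\mu_{bc}r_{bc}^2(u_b+u_c)=4D(u).
$$

Using (4) for the second equality, we also have

$$
-\frac{d}{dt}\sum_b\nu_bu_b\log u_b
=\sum_{b,c}\mu_{bc}(u_b-u_c)\log u_b
=\sum_{b,c}\mu_{bc}\Big(u_c\log\frac{u_c}{u_b}-u_c+u_b\Big)\ge D(u).
$$

The last step uses $y\log(y/x)\ge2y-2\sqrt{xy}$. The entropy $\sum_b\nu_bu_b\log u_b$ starts at $\log(1/\nu_v)$ and remains nonnegative. Integrating over $t$ proves the claim. ∎

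### B.2 An obstruction to all scores

**Lemma B.2.** *Let $b,c$ be random indices and $h$ a random function on a finite set, all defined on a finite probability space. Suppose that $\mathbb P(b\ne c)>0$, that $(b,c,h)$ has the same law as $(c,b,-h)$, and that $\mathbb E[f_b-f_c-h\mid b]=0$. Then, for every score, some outcome satisfies $b\ne c$ and*

$$
\langle s_b-s_c,f_b-f_c-h\rangle\le0.
$$

*Proof.* By symmetry and conditioning on $b$,

$$
\mathbb E\langle s_b-s_c,f_b-f_c-h\rangle=2\,\mathbb E\langle s_b,f_b-f_c-h\rangle=0.
$$

Outcomes with $b=c$ contribute zero to the left side, so the remaining outcomes cannot all contribute positively. ∎

### B.3 The code

**Lemma B.3.** *Let $\ell\ge2$ and $d=2\ell+1$, let $q$ be a prime with $d\ell<q\le2d\ell$, and put $V=\mathbb F_q^\ell$. There are vectors $\phi_1,\dots,\phi_d\in V$, any $\ell$ of which are independent, and a subspace $\mathcal C\subset V^d$ with the following properties.*

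- (a) *$q^{\ell^2}\le|\mathcal C|\le q^{d\ell}$.*
- (b) *Every nonzero codeword has at least $\ell+1$ nonzero blocks.*
- (c) *For each $j$ there is a linear map $g^j:V\to\mathcal C$ such that block $j$ of $g^j(u)$ is $u$ and every other block is a multiple of $\phi_j$.*

*Proof.* The map $\theta\mapsto\theta^\ell$ is at most $\ell$-to-one on $\mathbb F_q$. We can therefore choose $\theta_1,\dots,\theta_d$ with distinct powers $\omega_j=\theta_j^\ell$. Put $\phi_j=(1,\theta_j,\dots,\theta_j^{\ell-1})^\top$. By the Vandermonde determinant, any $\ell$ of the $\phi_j$ form a basis of $V$, and any $2\ell$ of the vectors $(\phi_j,\omega_j\phi_j)$ form a basis of $V^2$.

Write $u\odot v=uv^\top+vu^\top$, and define

$$
\mathcal C=\Big\{b\in V^d:\ \sum_j\phi_j\odot b_j=0,\quad\sum_j\omega_j\,\phi_j\odot b_j=0\Big\}.
$$

There are at most $\ell(\ell+1)$ independent constraints on $d\ell$ coordinates, which gives (a).

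For (b), suppose that $b\in\mathcal C$ is supported on a set $S$ of $\ell$ blocks. Write $b_i=\sum_{k\in S}a_{ik}\phi_k$ for $i\in S$. The matrices $\phi_i\phi_k^\top$ with $i,k\in S$ are independent, so

$$
a_{ik}+a_{ki}=0,\qquad\omega_ia_{ik}+\omega_ka_{ki}=0.
$$

Since $q$ is odd and the $\omega_i$ are distinct, every $a_{ik}$ vanishes.

For (c), let $(\alpha_i)_{i\ne j}$ be the unique solution of

$$
\sum_{i\ne j}\alpha_i(\phi_i,\omega_i\phi_i)=-(u,\omega_ju).
$$

It depends linearly on $u$. Place $u$ in block $j$ and $\alpha_i\phi_j$ in each block $i\ne j$. The two sums defining $\mathcal C$ become

$$
\phi_j\odot\Big(u+\sum_{i\neq j}\alpha_i\phi_i\Big)\quad\text{and}\quad\phi_j\odot\Big(\omega_ju+\sum_{i\neq j}\alpha_i\omega_i\phi_i\Big),
$$

and both are zero. ∎
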